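\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\forms}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\nq}{n_{\mathsf{Q}}}
\newcommand{\nc}{n_{\mathsf{C}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\soa}{soa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}
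\DeclareMathOperator{\List}{List}
\newcommand{\descr}[1]{\vspace{0.2cm}\noindent\textbf{#1}}

\title{An Exponential Quantum Advantage for Releasing\\ Counting Queries with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The owner of a sensitive dataset can publish a differentially private synopsis once, and leave others to estimate counting queries from it. We study whether it helps to let the synopsis be a quantum state when the data, the queries and the answers are all classical. Under pure differential privacy, it can help exponentially. We give an explicit family of Boolean predicates on $m$-bit rows for which, at constant error and constant privacy budget, a quantum synopsis needs only $\mathrm{polylog}(m)$ rows, whereas every classical synopsis needs $\Omega(\sqrt{m/\log m})$ rows. The quantum synopsis is accurate on every dataset and private against every measurement. It has $\mathrm{polylog}(m)$ qubits, and a single copy answers $\mathrm{poly}(m)$ adaptively chosen queries. The classical lower bound holds even if only one query is asked. We then determine, up to a polynomial, how many rows a purely private quantum synopsis needs for any finite family of counting queries. The answer is given by the VC dimension of the family together with its entanglement-assisted one-way communication complexity. It follows that the advantage is never more than exponential, and that it is at most polynomial against classical mechanisms that are allowed an additive privacy error $\delta$, up to logarithmic factors in $1/\delta$. Our bounds concern the number of rows. We do not claim that the synopsis can be prepared efficiently.
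\end{abstract}

\section{Introduction}
We study the release of a classical dataset in the form of a quantum state. A client holds a dataset $D$ of $n$ rows. It prepares a state $\rho_D$, called a \emph{synopsis}, hands it to a server, and goes offline. An analyst later sends the server \emph{counting queries} from a known family $\Q$, each asking what fraction of the rows satisfy some predicate. Neither the server nor the analyst is trusted. The state itself must therefore be differentially private~\cite{DMNS}: replacing one row may change the probability of any outcome of any measurement by a factor of at most $e^\epsilon$. The scarce resource is the data, and we ask how large $n$ must be before the answers can be accurate.

Our starting point is the work of Mukherjee, Asghar and Brennen~\cite{MAB} on counting queries over basis encoded datasets. It is motivated by the observation that quantum encodings can amplify privacy~\cite{ADK}. As they point out, however, their direct measurement mechanism is equivalent to sampling rows at random, so its amplification is also available classically. They end by asking whether some classes of queries have privacy properties with no classical counterpart, and whether a single state can serve several queries even though measurement disturbs it.

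We answer both questions affirmatively for private synopses. Some care is needed even to see where an advantage could come from. If the client only ever outputs classical answers, then a classical computer can sample from the same distribution, with the same privacy and accuracy. An advantage in the number of rows must therefore come from choosing the measurement after the state has been released. Communication complexity offers examples of this effect, but the standard ones rely on a promise about the inputs. A counting query comes with no promise. Its predicate is defined on every row, and the dataset can be any collection of rows.

This paper makes the following contributions.
\begin{itemize}
\item We exhibit a family of Boolean predicates on $m$-bit rows that has an $\epsilon$-differentially private quantum synopsis, with constant error on all datasets, once $n\geq\widetilde{O}(\log^9 m/\epsilon)$. An $\epsilon$-differentially private classical synopsis requires $n=\Omega(\sqrt{m/\log m}/\epsilon)$ (Theorem~\ref{thm:main}). The released state is a mixture of basis encodings and depolarizing noise.

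\item We give a mechanism for every finite family of counting queries (Theorem~\ref{thm:upper}). The number of rows it needs is polynomial in the VC dimension $v$ of the family and in the cost $\kappa$ of encoding \emph{one} row, without privacy, so that any predicate can be read from the encoding. A single copy of the output answers $T$ adaptively chosen queries, and $n$ grows only polylogarithmically with $T$.

\item We show that both parameters are necessary. At constant error and privacy budget, the optimal number of rows lies between $\Omega(\kappa+v^{1/3})$ and $\widetilde O(v^5\kappa^4)$ (Theorem~\ref{thm:char}).

\item We delimit the advantage (Corollary~\ref{cor:limits}). If a purely private quantum synopsis works with $n$ rows, then a purely private classical one works with $2^{O(n)}$ rows, and an $(\epsilon,\delta)$-private classical one works with $\mathrm{poly}(n,\log(1/\delta))$ rows. Up to polynomial factors, then, the gain from a purely private quantum synopsis is the removal of $\delta$.
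\end{itemize}

\section{Background}
We fix the model and recall the facts that we use. Logarithms are to base 2. The notation $\widetilde O$ hides factors polylogarithmic in its argument and in the inverse failure probability $1/\beta$. We assume $0<\epsilon\leq1$ throughout.

\subsection{Differential Privacy and Synopses}
Let $\X$ be a finite set of possible rows, and let $\Q$ be a finite family of predicates $q:\X\to\{0,1\}$. For a dataset $D=(x_1,\ldots,x_n)\in\X^n$, the answer to the counting query $q$ is $q(D)=\frac1n\sum_i q(x_i)$. We write $D\sim D'$ if the two datasets differ in one row. For datasets of any sizes, let
\[
\dist(D,S)=\max_{q\in\Q}|q(D)-q(S)|.
\]

\begin{definition}[Private Synopsis]
A \emph{quantum synopsis} assigns a finite-dimensional density matrix $\rho_D$ to each $D\in\X^n$. It is $\epsilon$-differentially private ($\epsilon$-DP) if $\rho_D\preceq e^\epsilon\rho_{D'}$ whenever $D\sim D'$. A \emph{classical synopsis} assigns a probability distribution $P_D$ instead. It is $(\epsilon,\delta)$-DP if $P_D(E)\leq e^\epsilon P_{D'}(E)+\delta$ for all events $E$ and all $D\sim D'$, and $\epsilon$-DP if this holds with $\delta=0$.
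\end{definition}

The operator inequality says exactly that every measurement of $\rho_D$ is an $\epsilon$-DP mechanism in the usual sense. Privacy with $\delta=0$ is called \emph{pure}.

\begin{definition}[Accuracy]
A synopsis is \emph{$(\alpha,\beta)$-accurate for $T$ queries} if a server holding one copy of it can answer $T$ queries from $\Q$, each chosen after the previous answer, so that with probability at least $1-\beta$ all answers are within $\alpha$ of the truth. This must hold for every dataset and every analyst. If $T$ is omitted, it is 1.
\end{definition}

We denote by $\nq(\Q)$ the least $n$ for which a $1$-DP, $(1/4,1/8)$-accurate quantum synopsis exists. The classical analogue is $\nc(\Q)$.

\subsection{Quantum Encoding of Rows}
\begin{definition}[Encoding Cost]
An \emph{encoding of cost $\kappa$} for $\Q$ consists of states $\omega_x$, $x\in\X$, and a reference state $\tau$ such that
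\begin{enumerate}
\item $\omega_x\preceq2^\kappa\tau$ for every $x$, and
\item for each $q\in\Q$ there is a two-outcome measurement that, for every $x$, returns $q(x)$ on $\omega_x$ with probability at least $7/8$.
\end{enumerate}
We write $\kappa(\Q)$ for the least integer $\kappa\geq1$ for which such an encoding exists.
\end{definition}

Any encoding into $\kappa$ qubits has cost $\kappa$, with $\tau$ maximally mixed. By Hoeffding's inequality, the majority vote over $r$ copies of $\omega_x$ is wrong with probability at most $e^{-r/4}$.

Up to constant factors, $\kappa(\Q)$ is the entanglement-assisted one-way communication complexity of computing $q(x)$ when the sender holds $x$ and the receiver holds $q$ (see~\cite{JRS}). Indeed, a message of $c$ qubits leaves the receiver with a state that is at most $4^c$ times a fixed state. Conversely, a sender holding the purification of $\tau$ can steer it to $\omega_x$ with probability $2^{-\kappa}$, and can then name a successful copy among $O(2^\kappa)$. Our proofs use only the definition above.

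\subsection{Two Dimensions of a Query Family}
The \emph{VC dimension} $v$ of $\Q$ is the size of the largest set of rows on which $\Q$ realizes all Boolean functions. We need the following known result.

\begin{theorem}[Uniform Convergence~\cite{LLS}]
\label{thm:vc}
There is a constant $C$ such that, for every dataset $D$, a uniformly random sample $S$ of at least $C(v+\ln(1/\beta))/\eta^2$ of its rows satisfies $\dist(D,S)\leq\eta$ with probability at least $1-\beta$.
\end{theorem}
The sample may be drawn with or without replacement~\cite[Theorem 4]{Hoeffding}.

Next, let $\K$ be a class of Boolean functions on a finite set $Z$. A \emph{decision tree} asks for the value of a function at a point of $Z$ in each internal node. For a leaf $u$, let $\K_u$ be the set of functions in $\K$ that reach $u$. We write $\K_{z\to y}$ for the functions in $\K$ with value $y$ at $z$. The \emph{Littlestone dimension} $\Ldim(\K)$ is the largest depth of a complete tree all of whose leaves are reached~\cite{Littlestone}, and $\Ldim(\emptyset)=-1$. For nonempty $\K$, Littlestone's standard optimal algorithm predicts with the function
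\[
\soa(\K)(z)=\arg\max_{y\in\{0,1\}}\Ldim(\K_{z\to y}),
\]
with ties broken towards 0. The predicted value is always taken by some member of $\K$. Moreover, the two restrictions at $z$ cannot both have dimension $\Ldim(\K)$. Thus
\begin{equation}
\label{eq:soa}
\Ldim(\K_{z\to y})=\Ldim(\K)\quad\Longrightarrow\quad\soa(\K)(z)=y.
\end{equation}

We denote by $\ell$ the Littlestone dimension of the \emph{rows}, viewed as the functions $q\mapsto q(x)$ on $\Q$. If $v$ or $\ell$ is zero, we replace it by 1. The next bound is Nayak's argument for serial encodings~\cite{Nayak}; see also~\cite{AQS}.

\begin{lemma}
\label{lem:nayak}
If $\Q$ has an encoding of cost $\kappa\geq 1$, then $\ell\leq3\kappa$.
\end{lemma}
\begin{proof}
Take a complete tree of depth $\ell$ with a row at each leaf. Let $Y_1,\ldots,Y_\ell$ be a uniformly random path, and let the register $R$ hold the encoding of the row at its end. The mutual information $I(Y;R)$ is at most the average relative entropy of the encodings to $\tau$, and hence at most $\kappa$. The bits $Y_{<i}$ determine the $i$th query, whose measurement recovers $Y_i$ with probability at least $7/8$. By the Holevo and Fano inequalities, $I(Y_i;R\mid Y_{<i})\geq1-H(1/8)>1/3$, where $H$ is the binary entropy. The chain rule gives the claim.
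\end{proof}

\section{Polynomial Predicates and Measurements to Evaluate Them}
\label{sec:family}
In this section we define the family that gives the separation, and we show that its parameters $v$ and $\kappa$ are logarithmic in the length of a row.

\subsection{The Predicates}
Fix $d\geq4$, and let $p$ be the least prime with $p\geq1000d^2$. Let $\forms_e$ be the space of homogeneous polynomials of degree $e$ in two variables over $\Fp$. We call its elements \emph{forms}. Its dimension is $e+1$. For a form $g$ and an invertible matrix $\sigma\in\mathrm{GL}_2(\Fp)$, the form $g\circ\sigma$ is $t\mapsto g(\sigma t)$.

\begin{definition}[The Family $\Q_d$]
A row is a pair $x=(a,g)\in\forms_{2d}^6\times\forms_d^6$. A query is a triple $(\sigma,U,w)$, where $\sigma\in\mathrm{GL}_2(\Fp)$, $U\in\forms_d^{6\times6}$ has nonzero determinant, and $w\in\forms_{2d}^6$. The row satisfies the query if
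\begin{equation}
\label{eq:pred}
a=U\,(g\circ\sigma)+w .
\end{equation}
\end{definition}

A row takes $m=6(3d+2)\lceil\log p\rceil=\Theta(d\log d)$ bits to write down, and the predicates can be evaluated in polynomial time.

To test Eq.~\eqref{eq:pred}, it suffices to know $a$ at a random point $t$ and $g$ at the point $\sigma t$. Before $\sigma$ is announced, one cannot tell which pairs of points will be useful. As in the hidden matching problem~\cite{BJK,GKKRW}, a superposition over all points lets us postpone the choice. No promise is needed, because distinct forms of low degree disagree at most points. The matrix $U$ is there for the classical lower bound.

\subsection{Evaluating a Predicate on a Basis Encoding}
We use the basis encoding of the table of values of the row:
\begin{equation}
\label{eq:basis}
\ket{\phi_x}=\frac{1}{\sqrt{2p^2}}\sum_{t\in\Fp^2}\big(\ket{0,t,a(t)}+\ket{1,t,g(t)}\big).
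\end{equation}
This is a state of dimension $2p^8$.

\begin{lemma}
\label{lem:params}
The family $\Q_d$ has an encoding into $O(\log m)$ qubits, and its VC dimension is $O(\log m)$.
\end{lemma}
\begin{proof}
Given a query $q=(\sigma,U,w)$, let $\pi_q$ be the permutation of the basis that swaps
\[
\ket{1,\sigma t,y}\;\longleftrightarrow\;\ket{0,t,U(t)y+w(t)}
\]
for all $y\in\Fp^6$ and all $t$ with $\det U(t)\neq0$, and fixes the other basis states. It is an observable with eigenvalues $\pm1$, and
\[
\bra{\phi_x}\pi_q\ket{\phi_x}=\Pr_{t}\big[\det U(t)=0\ \text{ or }\ a(t)=U(t)g(\sigma t)+w(t)\big].
\]
If $q(x)=1$, this equals 1. Otherwise it is at most $(6d+2d)/p$ by the Schwartz--Zippel lemma, so the outcome $+1$ has probability at most $0.51$. Let $\omega_x$ consist of four copies of $\ket{\phi_x}$, and return 1 if all four give the outcome $+1$. The error is at most $0.51^4<1/8$.

Now fix $v$ rows and a matrix $\sigma$. Regard each row as the vector $(1,g\circ\sigma,a)$, which has 13 coordinates in the field of rational functions. Eq.~\eqref{eq:pred} says that this vector lies in a linear subspace. The set of rows that lie in a subspace is determined by at most 13 of them that span the others. So $\Q_d$ realizes at most $p^4(v+1)^{13}$ functions on the $v$ rows. If this is at least $2^v$, then $v=O(\log p)=O(\log m)$.
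\end{proof}

\section{A Differentially Private Mechanism with Quantum Output}
\label{sec:mech}
We now return to an arbitrary family $\Q$. Releasing the encodings of a few sampled rows would be accurate. However, making that release purely private by mixing in $\tau$ can cost a number of rows exponential in $\kappa$. We proceed in two steps instead. First, disjoint blocks of the dataset each propose a list of synthetic datasets, in such a way that some proposal is common to all lists. Second, we release a weighted mixture of the encodings of the proposals. We begin with the second step.

\subsection{Private Selection of an Encoded Candidate}
Let $\mathcal S$ be a finite set of candidates. Suppose that each $S\in\mathcal S$ has a state $\Omega_S$, and that $\Omega_S\preceq K\Omega_0$ for some state $\Omega_0$ and some $K\geq 1$. Given $B$ lists, each containing at most $\Lambda\geq1$ candidates, let $\nu(S)$ be the number of lists that contain $S$. With $\gamma=e^{\epsilon/2}$, define
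\begin{equation}
\label{eq:select}
W=\Lambda K\,\Omega_0+\sum_{S\in\mathcal S}\big(\gamma^{\nu(S)}-1\big)\Omega_S,\qquad \rho=\frac{W}{\tr W}.
\end{equation}
Unlisted candidates have weight zero. Therefore the size of $\mathcal S$, which limits the ordinary exponential mechanism~\cite{MT}, plays no role.

\begin{lemma}
\label{lem:select}
If $\rho'$ is obtained by changing one list, then $\rho'\preceq e^\epsilon\rho$. If some candidate is on all $B$ lists, then the weight of $\Omega_0$ in the mixture $\rho$ is at most $\Lambda K\gamma^{-B}$.
\end{lemma}
\begin{proof}
A candidate that is not on the new list has $\nu'(S)\leq\nu(S)$. For each of the at most $\Lambda$ others,
\[
\gamma^{\nu'(S)}-1\leq\gamma\big(\gamma^{\nu(S)}-1\big)+(\gamma-1).
\]
Using $\Omega_S\preceq K\Omega_0$ on the extra terms, we get
\[
W'\preceq\Lambda K\,\Omega_0+\gamma\sum_S\big(\gamma^{\nu(S)}-1\big)\Omega_S+(\gamma-1)\Lambda K\,\Omega_0=\gamma W .
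\]
By symmetry $\tr W\leq\gamma\,\tr W'$, and so $\rho'\preceq\gamma^2\rho$. For the second claim, $\tr W\geq\Lambda K+\gamma^B-1\geq\gamma^B$.
\end{proof}

\descr{A Classical Variant.} Suppose that we output $S$ itself with weight $\gamma^{\nu(S)}-1$, and a failure symbol with weight $\Lambda/\delta$, where $0<\delta\leq1$. By the same calculation, the weight of any event $E$ satisfies $W'(E)\leq\gamma W(E)+(\gamma-1)\Lambda$. The total weights are within a factor $\gamma$ of each other and are at least $\Lambda/\delta$. Since $\gamma-1\leq1$, this variant is $(\epsilon,\delta)$-DP. If some candidate is on all lists, it fails with probability at most $\Lambda\gamma^{-B}/\delta$. Thus $K$ takes the place of $1/\delta$ in the quantum mechanism.

\subsection{Short Lists with a Common Element}
By Theorem~\ref{thm:vc}, there is an integer $k=O(v/\alpha^2)$ such that every dataset is within distance $\alpha/6$ of some $S\in\X^k$. These $S$ are our candidates. We write their answers in unary, as Boolean functions on $Z=\Q\times\{1,\ldots,k\}$:
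\[
h_S(q,i)=1\iff k\,q(S)\geq i,\qquad\G=\{h_S:S\in\X^k\}.
\]

\begin{lemma}
\label{lem:leaves}
In a decision tree of depth at most $s$, at most $(s+1)^{\ell k}$ leaves are reached by $\G$. In particular, $\Ldim(\G)\leq L$ for an integer $L=O(\ell k\log(2\ell k))$.
\end{lemma}
\begin{proof}
Follow the path of $h_S$, where $S=(x_1,\ldots,x_k)$. At a node $(q,i)$, predict each $q(x_j)$ by applying $\soa$ to the class of rows that agree with $x_j$ on the earlier queries of the path. By Eq.~\eqref{eq:soa}, each mistake lowers the dimension of this class, so there are at most $\ell$ mistakes for each $j$. The positions of the mistakes determine the path, and there are at most $(s+1)^\ell$ choices of positions for each $j$. Finally, $2^s\leq(s+1)^{\ell k}$ implies $s=O(\ell k\log(2\ell k))$.
\end{proof}

The construction that follows adapts the irreducibility technique of Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM}; see also~\cite{Lyu}. For $\K\subseteq\G$, define
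\[
\lambda_s(\K)=\min_{\text{trees of depth}\leq s}\ \max_{\text{leaves }u}\ \Ldim(\K_u).
\]
This quantity does not increase when $\K$ shrinks or $s$ grows. Attaching trees to the leaves of a tree shows that
\begin{equation}
\label{eq:graft}
\lambda_{s+s'}(\K)\geq e\quad\Longrightarrow\quad\text{every tree of depth $\leq s$ has a leaf $u$ with }\lambda_{s'}(\K_u)\geq e.
\end{equation}
Put $s_j=2^j-1$, so that $s_{j+1}=s_j+(s_j+1)$. For each $\K$ and $j$, fix a tree that attains $\lambda_{s_j}(\K)$, and let
\[
\List_j(\K)=\{\soa(\K_u):u\text{ is a leaf of this tree and }\K_u\neq\emptyset\}.
\]
By Lemma~\ref{lem:leaves}, this list has at most $2^{j\ell k}$ elements.

\begin{lemma}
\label{lem:common}
Let $\K^-\subseteq\K^+\subseteq\G$ be nonempty, with $\lambda_{s_{j+1}}(\K^-)=\lambda_{s_j}(\K^+)$. Then there is a function that belongs to $\List_j(\K)$ for every $\K$ with $\K^-\subseteq\K\subseteq\K^+$.
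\end{lemma}
\begin{proof}
Call the common value $e$. By Eq.~\eqref{eq:graft}, the tree fixed for $\K^+$ has a leaf $u$ such that $\mathcal J=\K^-_u$ satisfies $\lambda_{s_j+1}(\mathcal J)\geq e$. Also $\Ldim(\mathcal J)\leq\Ldim(\K^+_u)\leq e$. We claim that $\soa(\mathcal J)$ is the required function.

Take $\K$ as in the statement. By Eq.~\eqref{eq:graft} again, the tree fixed for $\K$ has a leaf $u'$ with $\lambda_1(\mathcal J_{u'})\geq e$. This means that for each $z$ there is a bit $y$ with $\Ldim((\mathcal J_{u'})_{z\to y})\geq e$. Moreover $\Ldim(\K_{u'})\leq\lambda_{s_j}(\K)\leq e$. Thus both $\mathcal J$ and $\K_{u'}$ contain $\mathcal J_{u'}$ and have dimension at most $e$. By Eq.~\eqref{eq:soa}, both predict $y$ at $z$. Hence $\soa(\mathcal J)=\soa(\K_{u'})\in\List_j(\K)$.
\end{proof}

A listed function need not belong to $\G$, so we round it to a candidate. For any $h:Z\to\{0,1\}$, let $\bar h(q)=\frac1k\sum_i h(q,i)$. Fix, independently of the data, a candidate $S(h)\in\X^k$ that minimizes $\max_q|q(S)-\bar h(q)|$.

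\subsection{Putting the Mechanism Together}
Fix an encoding of cost $\kappa$. Let $r=\lceil4\ln(12kT/\beta)\rceil$, and encode the candidate $S=(x_1,\ldots,x_k)$ as
\[
\Omega_S=\omega_{x_1}^{\otimes r}\otimes\cdots\otimes\omega_{x_k}^{\otimes r}.
\]
Then $\Omega_S\preceq K\Omega_0$, where $\Omega_0=\tau^{\otimes kr}$ and $K=2^{\kappa kr}$. The remaining parameters of Algorithm~\ref{algo} are
\[
\eta=\frac{\alpha}{12(L+1)},\quad
\Lambda=(L+1)2^{L\ell k},\quad
B=\Big\lceil\frac2\epsilon\ln\frac{3\Lambda K}{\beta}\Big\rceil,\quad
b=\Big\lceil\frac{C}{\eta^2}\Big(v+\ln\frac{3B}{\beta}\Big)\Big\rceil .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Dataset $D$ with $n\geq Bb$ rows}
Choose disjoint blocks $D_1,\ldots,D_B$ of $b$ rows each, uniformly at random\;
\For{$i=1$ \KwTo $B$}{
$\G_i^j\leftarrow\{h_S:\dist(S,D_i)\leq\alpha/3-(2j+1)\eta\}$ for $j=0,\ldots,L$\;
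$\mathcal L_i\leftarrow\{S(h):h\in\List_j(\G_i^j),\ 0\leq j\leq L\}$\;
}
\Return the state of Eq.~\eqref{eq:select} for the lists $\mathcal L_1,\ldots,\mathcal L_B$
\caption{Private Quantum Synopsis}
\label{algo}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $\Q$ have VC dimension $v$ and an encoding of cost $\kappa\geq1$. For $0<\alpha,\beta\leq1/2$, Algorithm~\ref{algo} is $\epsilon$-DP and $(\alpha,\beta)$-accurate for $T$ queries whenever $n\geq Bb$, where
\[
Bb=\widetilde O\Big(\frac{v^5\kappa^4\log(2T)}{\alpha^{10}\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Privacy.} Fix the positions of the blocks. Changing one row changes at most one list, and every list has at most $\Lambda$ elements. So Lemma~\ref{lem:select} applies. The operator inequality survives averaging over the positions.

\emph{The lists have a common element.} By Theorem~\ref{thm:vc}, with probability at least $1-\beta/3$ we have $\dist(D_i,D)\leq\eta$ for all $i$. Assume this from now on. For $0\leq j\leq L+1$, let
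\[
\G^j=\{h_S:\dist(S,D)\leq\alpha/3-2j\eta\}.
\]
The smallest radius is $\alpha/6$, so these classes are nonempty. By the triangle inequality, $\G^{j+1}\subseteq\G_i^j\subseteq\G^j$ for all $i$ and all $j\leq L$. The $L+2$ integers $\lambda_{s_j}(\G^j)$ are nonincreasing in $j$ and lie in $\{0,\ldots,L\}$. Two consecutive ones are therefore equal, and Lemma~\ref{lem:common} gives a candidate that is on all $B$ lists. By Lemma~\ref{lem:select}, the weight of $\Omega_0$ in the output is at most $\beta/3$.

\emph{Every listed candidate is accurate.} Let $h\in\List_j(\G_i^j)$. At each point of $Z$, the function $h$ agrees with some member of $\G^0$. Since the members of $\G^0$ are written in unary, $\bar h(q)$ lies between the least and the greatest value of $q(S)$ over $h_S\in\G^0$. Hence $|\bar h(q)-q(D)|\leq\alpha/3$ for all $q$. Some candidate is within $\alpha/6$ of $D$, so $S(h)$ is within $\alpha/2$ of $\bar h$ on all queries. It follows that $\dist(S(h),D)\leq5\alpha/6$.

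\emph{One copy answers $T$ queries.} Suppose that the server holds $\Omega_S$. Given $q$, it runs the measurement for $q$ coherently on all $kr$ registers, using fresh ancillas. It computes the majority vote for each of the $k$ rows, measures only the average of these votes, and reverses the computation. This is a projective measurement, and on the undisturbed state it returns $q(S)$ with probability at least $1-ke^{-r/4}$.

Fix the analyst's random choices. As long as every query $q$ is answered by $q(S)$, the analyst follows one fixed sequence of queries. The quantum union bound~\cite{Gao} states that a sequence of projective measurements fails to give prescribed outcomes with probability at most four times the sum of the individual failure probabilities on the initial state. Here this is at most $4Tke^{-r/4}\leq\beta/3$. The three failure probabilities add up to at most $\beta$.

\emph{Number of rows.} By Lemma~\ref{lem:nayak}, $\ell k$ and $L$ are $\widetilde O(\kappa v/\alpha^2)$. Thus $B=\widetilde O(\kappa^2v^2\log(2T)/(\alpha^4\epsilon))$, and $b$ is $\kappa^2v^3/\alpha^6$ up to logarithmic factors.
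\end{proof}

\section{A Lower Bound for Classical Synopses}
\label{sec:lower}
We now show that $\Q_d$ is hard for classical synopses. Let $\mathcal T$ be the set of all triples $(\sigma,U,w)$, including those with $\det U=0$. We say that a set $\B\subseteq\mathcal T$ \emph{covers} the row $x=(a,g)$ if
\[
\Pr_{\sigma,U}\big[(\sigma,\,U,\,a-U(g\circ\sigma))\in\B\big]\geq\frac12,
\]
where $\sigma$ and $U$ are uniform. An accurate classical synopsis of the dataset $(x,\ldots,x)$ yields a sparse set that covers $x$, and privacy forces one such set to cover many rows. The next theorem limits how many.

\begin{theorem}
\label{thm:cover}
Let $c\geq1$ be an integer with $2c(c+1)\leq d$. A set $\B\subseteq\mathcal T$ of density at most $p^{-7}$ covers less than a $p^{-c}$ fraction of all rows.
\end{theorem}

To prove this, we suppose that the set $\A$ of covered rows has density at least $p^{-c}$. We first pass to a part of $\A$ that is well spread. We then show that it stays well spread when $a$ and $g$ are matched by a typical $\sigma$. Lastly, we count collisions to show that $a-U(g\circ\sigma)$ cannot concentrate on $\B$.

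\subsection{Facts About Forms}
We identify nonzero forms that differ by a scalar when discussing divisibility. There are at most $2p^e$ such forms of degree $e$. A nonzero form of degree $e$ has at most $e$ roots on the projective line over the algebraic closure, and two forms are coprime exactly when they share no root.

\begin{lemma}
\label{lem:forms}
Let $A$ and $G$ be nonzero forms, and let $\sigma\in\mathrm{GL}_2(\Fp)$ and $U\in\forms_d^{6\times6}$ be uniform.
\begin{enumerate}
\item $A$ and $G\circ\sigma$ are coprime except with probability at most $2\deg A\deg G/p$.
\item $A$ and $\det U$ are coprime except with probability at most $6\deg A/p$.
\item If $z\in\forms_d^6$ is nonzero and $\Gamma$ is the greatest common divisor of its entries, then $Uz$ is uniform on the $p^{6(2d+1-\deg\Gamma)}$ vectors in $\forms_{2d}^6$ whose entries are divisible by $\Gamma$.
\end{enumerate}
\end{lemma}
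\begin{proof}
For (1), the condition that $\sigma$ maps a given root of $A$ to a given root of $G$ is a nontrivial linear equation in the entries of $\sigma$. It has at most $p^3$ solutions, and $|\mathrm{GL}_2(\Fp)|\geq p^4/2$.

For (2), the value of $\det U$ at a given root of $A$ is a nonzero polynomial of degree 6 in the coefficients of $U$. Apply the Schwartz--Zippel lemma.

For (3), let $e=d-\deg\Gamma$. The rows of $U$ are independent, so it suffices to show that $u\mapsto u\cdot z/\Gamma$ maps $\forms_d^6$ onto $\forms_{d+e}$. This is clear if $e=0$. Otherwise, extend scalars to the algebraic closure, which does not change the rank. The entries of $z/\Gamma$ have no common root, so they have two coprime linear combinations $y_1,y_2$. The kernel of $(u_1,u_2)\mapsto u_1y_1+u_2y_2$ consists of the multiples of $(y_2,-y_1)$ and has dimension $d-e+1$. The image therefore has dimension $2(d+1)-(d-e+1)=d+e+1$.
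\end{proof}

A \emph{modulus} is a pair $M=(M^{(1)},M^{(2)})$ of nonzero forms, each of degree at most $d$. Let $|M|$ be the sum of the two degrees. Divisibility, $\gcd$ and $\lcm$ are taken in each component. Let $V_M$ be the space of rows $(a,g)$ such that $M^{(1)}$ divides every entry of $a$ and $M^{(2)}$ divides every entry of $g$. It has codimension $6|M|$. We call its cosets the \emph{classes modulo $M$}. If $\lcm(M,N)$ is again a modulus, then $V_M\cap V_N=V_{\lcm(M,N)}$, and counting dimensions gives
\begin{equation}
\label{eq:crt}
V_M+V_N=V_{\gcd(M,N)}.
\end{equation}

\subsection{Passing to a Spread Set}
Among all moduli $M$ and all classes $\mathcal C$ modulo $M$, choose a pair that maximizes $p^{-|M|}|\A\cap\mathcal C|/|\mathcal C|$. Call it $M_0=(A,G)$ and $\mathcal C_0$. The trivial modulus shows that the maximum is at least $p^{-c}$. Hence $|M_0|\leq c$, and $\A$ has density at least $p^{-c}$ in $\mathcal C_0$. From now on we replace $\A$ by $\A\cap\mathcal C_0$.

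For $x\in\mathcal C_0$ and a modulus $M$ divisible by $M_0$, let
\[
f_M(x)=\frac{|\A\cap(x+V_M)|/|V_M|}{|\A|/|\mathcal C_0|}.
\]
This is the factor by which the density of $\A$ rises in the class of $x$. By the choice of $M_0$,
\begin{equation}
\label{eq:spread}
f_M(x)\leq p^c\qquad\text{and}\qquad f_M(x)\leq p^{|M|-|M_0|}.
\end{equation}

For a matrix $\sigma$ and a nonzero form $P$, put
\[
\Gamma=A\cdot(G\circ\sigma)\cdot P,\qquad M(\sigma,P)=(\Gamma,\ \Gamma\circ\sigma^{-1}).
\]
We only consider $P$ with $\deg\Gamma=|M_0|+\deg P\leq d$. Then $M(\sigma,P)$ is a modulus divisible by $M_0$. We call $\sigma$ \emph{bad for $x$} if there is a $P$ with
\begin{equation}
\label{eq:bad}
f_{M(\sigma,P)}(x)>p^{4\deg P+6}.
\end{equation}
Eq.~\eqref{eq:spread} alone only bounds the left side by $p^{|M_0|+2\deg P}$. The next lemma removes the dependence on $|M_0|$ for most $\sigma$.

\begin{lemma}
\label{lem:bad}
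For all but a $1/p$ fraction of the rows $x\in\A$, at most a $1/10$ fraction of the matrices $\sigma$ are bad for $x$.
\end{lemma}
\begin{proof}
Given a sequence of pairs $(\sigma_i,P_i)$, $1\leq i\leq c+1$, with $\deg P_i\leq c$, define
\[
M_i=M(\sigma_i,P_i),\qquad N_i=\lcm(M_0,M_1,\ldots,M_i),\qquad H_i=\gcd(M_i,N_{i-1}).
\]
The components of each $N_i$ have degree at most $2c(c+1)\leq d$, so all of these are moduli. Call the sequence \emph{admissible} if, for each $i$, the form $G\circ\sigma_i$ is coprime to $N_{i-1}^{(1)}$ and $A\circ\sigma_i^{-1}$ is coprime to $N_{i-1}^{(2)}$. In that case $H_i$ is a multiple of $M_0$ and divides $(AP_i,\ G\cdot(P_i\circ\sigma_i^{-1}))$. By Eq.~\eqref{eq:spread},
\begin{equation}
\label{eq:overlap}
f_{H_i}\leq p^{2\deg P_i}.
\end{equation}

Suppose that more than a $1/10$ fraction of the matrices are bad for some $x\in\A$. By Lemma~\ref{lem:forms}(1), admissibility rules out at most a $2cd/p<1/10$ fraction of the matrices at each step. Any $P$ that satisfies Eq.~\eqref{eq:bad} has degree at most $c$, by Eq.~\eqref{eq:spread}. So we can build an admissible sequence, one pair at a time, in which every pair satisfies Eq.~\eqref{eq:bad}. Together with Eq.~\eqref{eq:overlap}, this gives
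\begin{equation}
\label{eq:product}
\prod_{i=1}^{c+1}\frac{f_{M_i}(x)}{f_{H_i}(x)}>\prod_{i=1}^{c+1}p^{2\deg P_i+6}.
\end{equation}

Now fix an admissible sequence, and let $x$ be uniform in $\mathcal C_0$. We read $0/0$ as 0. The first $i-1$ factors on the left of Eq.~\eqref{eq:product}, as well as $f_{H_i}$, depend only on the class of $x$ modulo $N_{i-1}$. By Eq.~\eqref{eq:crt}, the average of $f_{M_i}$ over that class is $f_{H_i}$. Removing the factors from last to first, we see that the product has expectation at most 1. By Markov's inequality and a union bound over sequences, the fraction of $\mathcal C_0$ on which Eq.~\eqref{eq:product} holds for some admissible sequence is at most
\[
\Big(p^4\sum_{e\geq0}2p^e\cdot p^{-2e-6}\Big)^{c+1}\leq\big(4p^{-2}\big)^{c+1}\leq p^{-c-1}.
\]
Since $\A$ has density at least $p^{-c}$ in $\mathcal C_0$, the lemma follows.
\end{proof}

\subsection{Counting Collisions}
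Let $\A_\sigma$ be the set of $x\in\A$ for which $\sigma$ is not bad. If $A$ is coprime to both $G\circ\sigma$ and $\det U$, define
\[
\varphi(\sigma,U,w)=p^{6(2d+1)}\cdot\frac{|\{(a,g)\in\A_\sigma:a-U(g\circ\sigma)=w\}|}{|\A|}.
\]
Otherwise, let $\varphi(\sigma,U,w)=0$.

\begin{lemma}
\label{lem:collision}
For every $\sigma$, we have $\E_{U,w}\,\varphi(\sigma,U,w)^2\leq5p^6$.
\end{lemma}
\begin{proof}
We may assume that $A$ and $G\circ\sigma$ are coprime. Draw $x$ and $x'$ independently from $\A$, and write $x-x'=(z_a,z_g)$. Then
\[
\E_{U,w}\,\varphi^2=p^{6(2d+1)}\Pr_{x,x',U}\big[x,x'\in\A_\sigma,\ \ \gcd(A,\det U)=1,\ \ z_a=U(z_g\circ\sigma)\big].
\]
If the event holds and $z_g=0$, then $x=x'$. We have $|\A|\geq p^{-c}|\mathcal C_0|\geq p^{6(3d+2)-7c}\geq p^{6(2d+1)}$, so this case contributes at most 1.

Suppose that the event holds and $z_g\neq0$. Let $\Gamma$ be the greatest common divisor of the entries of $z_g\circ\sigma$. Both rows lie in $\mathcal C_0$, so $G\circ\sigma$ divides $\Gamma$ and $A$ divides $z_a$. The identity $(\det U)(z_g\circ\sigma)=\mathrm{adj}(U)\,z_a$ then shows that $A$ divides $\Gamma$ too. Thus $\Gamma=A\cdot(G\circ\sigma)\cdot P$ for some $P$. Since $\Gamma$ also divides $z_a$, the rows $x$ and $x'$ lie in the same class modulo $M=M(\sigma,P)$.

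Fix $P$ and $x\in\A_\sigma$. The probability that $x'$ lies in the class of $x$ is
\[
f_M(x)\,p^{-6(|M|-|M_0|)}\leq p^{4\deg P+6}\cdot p^{-6(\deg\Gamma+\deg P)}.
\]
For any pair $x,x'$ with this $\Gamma$, Lemma~\ref{lem:forms}(3) bounds the probability over $U$ by $p^{-6(2d+1-\deg\Gamma)}$. Multiplying, we find that $P$ contributes at most $p^{6-2\deg P}$ to $\E\,\varphi^2$. The sum over $P$ is at most $\sum_{e\geq0}2p^e\cdot p^{6-2e}\leq4p^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Draw $x\in\A$, $\sigma$ and $U$ uniformly. All rows of $\A$ are covered, so the triple $(\sigma,U,a-U(g\circ\sigma))$ lies in $\B$ with probability at least $1/2$. By Lemmas~\ref{lem:forms} and~\ref{lem:bad}, the outcomes that are left out of $\varphi$ have probability at most
\[
\frac{2c^2}{p}+\frac{6c}{p}+\frac1p+\frac1{10}<\frac14 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:collision}, the other outcomes contribute
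\[
\E_{\mathcal T}[\varphi\cdot1_\B]\leq\sqrt{5p^6\cdot p^{-7}}<\frac14 .
\]
This is a contradiction.
\end{proof}

\subsection{The Separation}
Combining the last three sections, we obtain our main result.

\begin{theorem}
\label{thm:main}
Consider the family $\Q_d$, whose rows have $m$ bits, and let $0<\epsilon\leq1$.
\begin{enumerate}
\item For $0<\alpha,\beta\leq1/2$, there is an $\epsilon$-DP quantum synopsis that is $(\alpha,\beta)$-accurate for $T$ queries whenever $n\geq n_0$, where
\[
n_0=\widetilde O\Big(\frac{\log^9m\cdot\log(2T)}{\alpha^{10}\epsilon}\Big).
\]
It has $\widetilde O(\log^2m\cdot\log(2T)/\alpha^2)$ qubits.
\item Every $\epsilon$-DP classical synopsis that is $(1/4,1/8)$-accurate for one query has
\[
n=\Omega\Big(\frac1\epsilon\sqrt{\frac{m}{\log m}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:params} and Theorem~\ref{thm:upper}. The output consists of $kr$ registers of $O(\log m)$ qubits each.

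For part (2), run the classical mechanism independently $R=\lceil36\ln p\rceil$ times. Each output is classical, so it can be used to answer every query. Let $\B$ be the set of queries whose answer exceeds $1/2$ in more than half of the runs. Let $\mu_x$ be the distribution of $\B$ on the dataset $(x,\ldots,x)$. Under $\mu_x$, the indicator of $q\in\B$ differs from $q(x)$ with probability at most $e^{-R/4}\leq p^{-9}$ for each $q$.

The row $x$ satisfies Eq.~\eqref{eq:pred} for a $p^{-6(2d+1)}$ fraction of $\mathcal T$. Hence the expected density of $\B$ is at most $2p^{-9}$. Also $\det U=0$ with probability at most $6/p$. So in expectation $\B$ misses at most a $7/p$ fraction of the triples that $x$ satisfies. By Markov's inequality, with probability at least $1/2$ under $\mu_x$, the set $\B$ has density at most $p^{-7}$ and covers $x$.

Fix any row $x_0$. Applying privacy to each of the $n$ rows in each of the $R$ runs gives $\mu_{x_0}\geq e^{-\epsilon nR}\mu_x$ for all $x$. By averaging over $x$, some set $\B$ of density at most $p^{-7}$ covers at least a $\frac12e^{-\epsilon nR}$ fraction of the rows. Apply Theorem~\ref{thm:cover} with the largest permitted $c$, which is $\Theta(\sqrt d)$. We get $\epsilon nR>c\ln p-\ln2$, and therefore $\epsilon n=\Omega(\sqrt d)$. Finally, $d=\Theta(m/\log m)$.
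\end{proof}

For this family $\Omega_0$ is maximally mixed. The synopsis is thus obtained by picking a synthetic dataset at random, basis encoding its rows as in Eq.~\eqref{eq:basis}, and applying a depolarizing channel whose strength depends on the data. The choice of the synthetic dataset is not purely private by itself, and this cannot be repaired. If the same states could be prepared from the output of an $\epsilon$-DP classical mechanism, then that output would be a classical synopsis with the same accuracy, contradicting part (2) for large $m$.

\section{How Far the Advantage Extends}
We now show that Theorem~\ref{thm:upper} is optimal up to a polynomial for every family. The only missing piece is a lower bound in terms of the VC dimension. We obtain it by adapting the hybrid argument of~\cite{DMNS} against non-interactive mechanisms.

\begin{lemma}
\label{lem:vclower}
If $\Q$ has a $1$-DP, $(1/4,1/8)$-accurate quantum synopsis on $n$ rows, then $v<8n^3$.
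\end{lemma}
\begin{proof}
Suppose not, and let $N=4n^2$. Take $2nN$ rows $x_{i,u,y}$ on which $\Q$ realizes all functions, indexed by $i\leq n$, $u\leq N$ and $y=\pm1$. For each array of signs $s=(s_{i,u})$ there is a query $q_s$ that accepts $x_{i,u,y}$ exactly when $y=s_{i,u}$.

For $0\leq j\leq n$, form a random dataset as follows. Choose $u_1,\ldots,u_n$ independently and uniformly. Let row $i$ be $x_{i,u_i,y}$, where $y=s_{i,u_i}$ if $i\leq j$ and $y=-s_{i,u_i}$ otherwise. Let $\xi_j$ be the average synopsis. The answer to $q_s$ is 0 when $j=0$ and 1 when $j=n$. Accuracy therefore gives $\|\xi_n-\xi_0\|_1\geq3/2$ for every $s$.

Now fix $j\geq1$ and all signs $s_{i,u}$ with $i\neq j$. Let $\rho_{u,y}$ be the average synopsis when row $j$ is $x_{j,u,y}$ and the other rows are drawn as for $\xi_j$. Put $\rho=\rho_{1,+1}$. Privacy gives $0\preceq\rho_{u,y}\preceq e\rho$. Hence $\rho_{u,+1}-\rho_{u,-1}=\rho^{1/2}F_u\rho^{1/2}$ for Hermitian matrices $F_u$ of norm at most $e$. Then
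\[
\xi_j-\xi_{j-1}=\rho^{1/2}F\rho^{1/2},\qquad F=\frac1N\sum_us_{j,u}F_u .
\]
By the Cauchy--Schwarz inequality, $\|\rho^{1/2}F\rho^{1/2}\|_1^2\leq\tr(\rho F^2)$. For uniformly random signs $s_{j,u}$, the expectation of the right side is at most $e^2/N$. Summing over $j$, we get $3/2\leq ne/\sqrt N=e/2$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:char}
For every finite family $\Q$ of counting queries, with VC dimension $v$ and $\kappa=\kappa(\Q)$,
\[
\Omega\big(\kappa+v^{1/3}\big)\;\leq\;\nq(\Q)\;\leq\;\widetilde O\big(v^5\kappa^4\big).
\]
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:upper} and Lemma~\ref{lem:vclower}, it remains to show that $\kappa=O(n)$ for $n=\nq(\Q)$. Let $\omega_x$ be the synopsis of $(x,\ldots,x)$, and let $\tau$ be the synopsis of any fixed dataset. Privacy gives $\omega_x\preceq e^n\tau$. Rounding the server's answer gives $q(x)$ with probability at least $7/8$.
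\end{proof}

\begin{corollary}
\label{cor:limits}
Let $\Q$ be a finite family of counting queries, and let $n=\nq(\Q)$.
\begin{enumerate}
\item $\nc(\Q)\leq2^{O(n)}$.
\item For every $0<\delta\leq1/2$, there is a $(1,\delta)$-DP classical synopsis on $\mathrm{poly}(n,\log(1/\delta))$ rows that, with probability at least $7/8$, answers all queries in $\Q$ to within $1/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:char}, $\kappa=O(n)$ and $v=O(n^3)$. For (2), run Algorithm~\ref{algo} with $1/\delta$ in place of $K$, and use the classical variant of Lemma~\ref{lem:select} in the last step. The proof of Theorem~\ref{thm:upper} shows that the output is, with the required probability, a synthetic dataset that is accurate for all queries.

For (1), we convert the encoding into a classical one, following the simulation idea of~\cite{ShiZhu}. Write $\omega_x=2^\kappa\tau^{1/2}F_x\tau^{1/2}$ with $0\preceq F_x\preceq I$, and let $E_q$ be the measurement operator for the outcome 1. The matrices $\tau^{1/2}E_q$ and $F_x\tau^{1/2}$ have Frobenius norm at most 1, and their inner product is the real number $2^{-\kappa}\tr(E_q\omega_x)$. Regard them as real vectors, and pad them to unit length using separate new coordinates. The inner product is at least $\frac78 2^{-\kappa}$ if $q(x)=1$, and at most $\frac182^{-\kappa}$ otherwise.

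A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. So $O(4^\kappa)$ random hyperplanes distinguish the two cases with probability at least $7/8$. Encode $x$ by the hyperplanes together with the $O(4^\kappa)$ bits that say on which side of each its vector lies. Only the way in which a hyperplane splits our finitely many vectors matters, so the alphabet is finite. This encoding has cost $O(4^\kappa)$, with the reference distribution in which the bits are uniform. With this encoding, Algorithm~\ref{algo} has a classical output and needs $2^{O(n)}$ rows.
\end{proof}

\section{Related Work}
Differential privacy was introduced by Dwork et al.~\cite{DMNS}, who also gave the first limits on non-interactive release. Blum, Ligett and Roth~\cite{BLR} used the exponential mechanism~\cite{MT} to release synthetic data with pure privacy from $O(v\log|\X|)$ rows at constant accuracy and privacy budget. For $\Q_d$ this is $O(m\log m)$, so the classical complexity of our family is $m^{\Theta(1)}$. The link between pure privacy and one-way communication is due to Feldman and Xiao~\cite{FX}, in the setting of learning. Arunachalam, Quek and Smolin~\cite{AQS} developed related links for learning quantum states. Approximately private synthetic data for classes of finite Littlestone dimension is studied in~\cite{BLM,GGKM}. Our lists come from the technique of~\cite{GGKM,Lyu}, applied to rows as functions of queries. The classical variant of Lemma~\ref{lem:select} is a form of sparse selection~\cite{GKM}. Removing $\delta$ by mixing in a fixed distribution is a folklore device. What we use is that, after encoding, its price depends on $K$ and not on the number of candidates.

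Quantum differential privacy was developed in~\cite{ZY,AR,HRF}. Aaronson and Rothblum~\cite{AR} also connect it to the reuse of a state over many measurements. The amplification results for quantum encodings in~\cite{ADK,MAB} are closest to ours in motivation. They do not give a separation from all classical mechanisms. Quantum advantages in privacy have been shown for local hypothesis testing~\cite{NPLB,Yoshida}, where the gains are constant factors, and for two-party protocols~\cite{AK}. We are not aware of a published superpolynomial advantage for releasing counting queries.

The measurement in Lemma~\ref{lem:params} descends from the hidden matching protocols~\cite{BJK,GKKRW}, which concern relations and promise problems. Counting queries require a total function. For total functions, Gavinsky recently obtained an exponential quantum advantage with two messages~\cite{Gav1} and a quadratic one with a single message~\cite{Gav2}. Anselm, Kundu, Lalonde and Nayak~\cite{AKLN} separate entanglement-assisted from unassisted one-way quantum communication exponentially. We need a small VC dimension as well as a one-way separation, and we want a synopsis with few qubits, so we have given a self-contained construction. In its analysis, the choice of $M_0$ follows the density-restoring step of~\cite{GLMWZ}, and Lemma~\ref{lem:collision} is a collision count in the style of the leftover hash lemma~\cite{ILL}.

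\section{Conclusion}
We have shown that a quantum synopsis can answer counting queries with pure differential privacy from exponentially fewer rows than any classical synopsis, on arbitrary datasets, and that one copy of it serves many queries. For every finite family, the number of rows required is determined up to a polynomial by the VC dimension and the encoding cost.

Several questions remain. Algorithm~\ref{algo} searches over very large classes, and we do not know whether $\Q_d$ has a private synopsis on $\mathrm{polylog}(m)$ rows that can be prepared in time $\mathrm{poly}(m)$. The exponents in Theorem~\ref{thm:char} are unlikely to be tight. Our predicates were designed for the separation, and it would be useful to know whether a large gap occurs for queries that arise in practice. Lastly, Corollary~\ref{cor:limits} starts from a purely private quantum synopsis. We leave open how quantum and classical synopses for counting queries compare when both are allowed a negligible $\delta$.

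\end{document}
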